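# REGULAR NORMAL MULTIPLIERS FOR GEOMETRICALLY DERIVABLE SETS AND THE DIMENSION OF EXCEPTIONAL PERTURBATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $f$ over $\{x\in A: F(x)+y\in B\}$, where $y\in R^m$, the sets $A$, $B$ are closed, and $f$, $F$ are locally Lipschitz and directionally differentiable on a separable Banach space. Call $y$ exceptional if some local minimum at which the constraints are metrically subregular violates the multiplier rule with regular normal vectors. For geometrically derivable $A$ and $B$, we show that the largest possible Hausdorff dimension of the exceptional set equals the exponent $\alpha_m$ of an extremal problem in the integer lattice, and that $m-1/m\le\alpha_m\le m-c/(m\log m)$ for $m\ge2$. Without derivability the exceptional set can be residual and of dimension $m$. For smooth $F$ on a Euclidean space we deduce an exact formula for normal cones at subregular points, valid outside a set of perturbations of dimension at most $\alpha_m$.

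*Mathematics Subject Classification.* 49J52, 49K27, 90C31, 28A78, 05D99.

*Key words and phrases.* optimality conditions, regular normal cones, geometrical derivability, strong stationarity, Hausdorff dimension, entropy.

## 1 Introduction

A multiplier rule is the more informative, the smaller the normal cones in it are. Consider the problems

$$\text{minimize } f(x)\ \text{ subject to }\ x\in\mathcal D(y)=\{x\in A: F(x)+y\in B\},\tag{1}$$

where $X$ is a Banach space, $F\colon X\to R^m$, and $A\subset X$, $B\subset R^m$ are closed. For smooth $f$ and $F$, one would like a local minimum $\bar x$ to satisfy

$$-\nabla f(\bar x)\in\widehat N_A(\bar x)+\nabla F(\bar x)^*\widehat N_B(F(\bar x)+y),\tag{2}$$

where $\widehat N$ is the regular normal cone. Unlike the rule with general (limiting) normals, (2) excludes all tangent directions of descent. For complementarity constraints it is known as strong stationarity [14].

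If the sets are not Clarke regular, metric regularity of the constraints does not imply (2). Sekiguchi and Takahashi [16] showed that the exact formula for tangent cones survives when Clarke regularity is weakened to *geometrical derivability*. To pass to (2), in Euclidean spaces, they needed a further condition on convex hulls of tangent cones. Other sufficient conditions are discussed in [3]. This leaves the question of how much geometrical derivability alone says about (2), that is, for how many $y$ the rule can fail.

The known answers rest on Sard's theorem. They concern sufficiently smooth nonlinear programs [17], programs with complementarity constraints [15], and semi-algebraic problems [6], where the exceptional parameters have codimension at least one. They require a finite dimensional space $X$ and a smooth stratification of the sets. Geometrical derivability provides nothing of the kind.

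In this paper we answer the question for separable $X$ and for local minima at which the constraints are metrically subregular. We prove that, when $A$ and $B$ are geometrically derivable, the rule can fail only on a set of $y$ of Hausdorff dimension at most $\alpha_m$. Here $\alpha_m$ is the exponent of an extremal problem about labelings of lattice points, and it does not depend on $X$, $A$, $B$, $f$ or $F$. The bound is attained, even by locally finite unions of polyhedra and $C^k$ mappings, for any finite $k$. We have $\alpha_1=0$ and

$$m-\frac1m\ \le\ \alpha_m\ \le\ m-\frac{c}{m\log m}\qquad(m\ge2),$$

with an absolute constant $c>0$. Thus derivability forces a positive codimension, but a fractional one, of order $1/m$ up to a logarithm. We do not determine the numerical value of $\alpha_m$ for $m\geq 2$. Without derivability the exceptional set is still Lebesgue null, but it can be residual and of dimension $m$.

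We start from the known fact that subgradients of value functions yield multipliers; see e.g. [11]. This leads to the points where the upper Dini derivative of a Lipschitz function has no linear minorant. Exceptional sets for Dini derivatives were studied in terms of category and porosity in [4], [12], but these notions give no uniform bound on the dimension. Our main work is the upper bound for $\alpha_m$. It resembles the power saving of Gowers and Long [8] for 2-increasing sequences, although the problem and the proof are different. We sum entropy over scales, as is usual in fractal geometry [9], and use monotone measure preserving motions along lines.

In the last section we give an exact formula for the normal cones to $\mathcal D(y)$ in Euclidean spaces. An example shows that our results cannot come from generic transversality.

## 2 Preliminaries

Throughout, $X$ is a separable real Banach space, and $A\subset X$, $B\subset R^m$ are closed. The mappings $f\colon X\to R$ and $F\colon X\to R^m$ are locally Lipschitz and have one-sided directional derivatives $df(x)(w)$, $dF(x)(w)$, not necessarily linear in $w$. We write $|\cdot|$ for the maximum norm, $\#$ for cardinality, $\dim$ for Hausdorff dimension and $[n]=\{0,\dots,n-1\}$. For Hausdorff and box dimensions we refer to [7].

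For a closed set $C$ and $x\in C$, the *tangent cone* and the *regular normal cone* are

$$T_C(x)=\limsup_{t\searrow0}\frac{C-x}{t},\qquad \widehat N_C(x)=T_C(x)^\circ .$$

In finite dimensions $\widehat N_C(x)$ is the Fréchet normal cone. In infinite dimensions we take the polar as the definition. The set $C$ is *geometrically derivable* if for all $x\in C$, $w\in T_C(x)$ and $t_j\searrow0$ there are $w_j\to w$ with $x+t_jw_j\in C$. Examples are Clarke regular sets, their locally finite unions, and semi-algebraic sets.

The constraint system is *metrically regular* at $\bar x\in\mathcal D(y)$ if for some $\kappa$

$$d(x,\mathcal D(y'))\le \kappa\, d(F(x)+y',B)$$

for all $x\in A$ near $\bar x$ and $y'$ near $y$. It is *metrically subregular* if this holds for $y'=y$.

**Definition.** A *regular multiplier* at $\bar x\in\mathcal D(y)$ is a vector $y^*\in\widehat N_B(F(\bar x)+y)$ such that

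$$df(\bar x)(w)+\langle y^*,dF(\bar x)(w)\rangle\ge0\quad\text{for all }w\in T_A(\bar x).\tag{3}$$

The *exceptional set* $\mathcal E$ consists of all $y$ for which (1) has a local minimum where the system is metrically subregular and no regular multiplier exists.

For differentiable $f$ and $F$, a regular multiplier exists exactly when (2) holds.

We now describe the lattice problem. Let $u_1,\dots,u_m$ be the standard basis of $R^m$ and $u_0=-(u_1+\dots+u_m)$.

**Definition.** A real function $\lambda$ on a set $E\subset Z^m$ is a *descending labeling* if

$$\lambda(z+tu_i)<\lambda(z)\quad\text{whenever } z,\ z+tu_i\in E,\ t>0,\ 0\le i\le m.$$

Let $a_m(n)$ be the largest cardinality of a set $E\subset[n]^m$ which has a descending labeling with values in $[n]$, and put

$$\alpha_m=\limsup_{n\to\infty}\frac{\log a_m(n)}{\log n}.$$

Clearly $a_1(n)=1$. For $m=2$ the set $E$ contains no triple $z$, $z+tu_1$, $z+t(u_1+u_2)$ with $t>0$, so $a_2(n)=o(n^2)$ by [1]. Behrend's construction [2] shows that excluding these triples alone cannot lower the exponent.

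For the examples we need the regularized distance and Whitney's extension theorem in the following form.

**Theorem 1 ([18, Chapter VI, Theorems 2 and 4]).** *Let $C\subset R^d$ be nonempty and compact and let $k\ge1$. There is a $C^k$ function $\delta$ which vanishes on $C$ and satisfies $\delta(x)\ge d(x,C)^{k+1}$. If $\phi\colon C\to R$ satisfies $|\phi(c)-\phi(c')|\le M|c-c'|^{k+1}$, then $\phi$ has a $C^k$ extension such that $|\phi(x)-\phi(c)|\le M'|x-c|^{k+1}$ for some $M'$ and all $x\in R^d$, $c\in C$.*

## 3 Exceptional perturbations of feasible sets

For a Lipschitz function $p$ on $R^m$ put

$$p^+(y;v)=\limsup_{t\searrow0}\frac{p(y+tv)-p(y)}t .$$

This is Lipschitz and positively homogeneous in $v$.

**Lemma 2.** *There is a countable family $\mathcal P$ of Lipschitz functions on $R^m$ such that for each $y\in\mathcal E$ some $p\in\mathcal P$ is not differentiable at $y$. If $A$ and $B$ are geometrically derivable, $p$ can be chosen so that $p^+(y;\cdot)$ has no linear minorant.*

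*Proof.* For $U$ in a countable base of $X$ and a positive integer $\kappa$, let

$$p(y')=\inf\{f(x)+\kappa\, d(F(x)+y',B):x\in A\cap U\}.$$

If $p$ is finite somewhere, it is Lipschitz on $R^m$. Let $\mathcal P$ consist of these finite functions.

Let $y\in\mathcal E$ and let $\bar x$ be a corresponding local minimum. For $x\in A$ near $\bar x$, subregularity gives $x'\in\mathcal D(y)$ with $\|x-x'\|\le\text{const}\cdot d(F(x)+y,B)$, and $f(x')\ge f(\bar x)$. Since $f$ is locally Lipschitz, we can therefore choose $U\ni\bar x$ and $\kappa$ with $p(y)=f(\bar x)$.

Given $w\in T_A(\bar x)$, take $t_j\searrow0$ and $w_j\to w$ with $\bar x+t_jw_j\in A$. Inserting these points in the infimum, we get

$$p(y-t_j\,dF(\bar x)(w))\le p(y)+t_j\,df(\bar x)(w)+o(t_j).$$

Given $b\in T_B(F(\bar x)+y)$, inserting $\bar x$ yields $p(y+t_jb)\le p(y)+o(t_j)$ along a suitable sequence. Hence a gradient of $p$ at $y$ would be a regular multiplier.

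If the sets are geometrically derivable, both estimates hold along every sequence. Then $p^+(y;-dF(\bar x)(w))\le df(\bar x)(w)$ and $p^+(y;b)\le0$, so every linear minorant of $p^+(y;\cdot)$ would be a regular multiplier. □

For comparison we first treat arbitrary closed sets. The example is the classical construction of a Lipschitz function which is not differentiable on a given null set.

**Proposition 3.** *The set $\mathcal E$ is Lebesgue null. For every null set $K\subset R$ there is a problem with linear $f$, $F$, metrically regular at all feasible points, for which $\mathcal E\supset K\times R^{m-1}$. In particular $\mathcal E$ can be residual and of dimension $m$.*

*Proof.* The first assertion follows from Lemma 2 and Rademacher's theorem. For the second, choose open sets $G_1\supset G_2\supset\dots\supset K$ of finite measure such that

$$\int_{G_{j+1}\cap(a,b)}\Big(\frac1{t-a}+\frac1{b-t}\Big)dt\le\frac14$$

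for each component $(a,b)$ of $G_j$. Let $p$ be a primitive of the function equal to $(-1)^j$ on $G_j\setminus G_{j+1}$ and to $0$ elsewhere.

Let $s\in K$ lie in the component $(a,b)$ of $G_j$. Then $G_{j+1}$ fills at most a quarter of $(a,s)$ and of $(s,b)$. So $p(b)-p(s)\le-(b-s)/2$ for odd $j$, and $p(a)-p(s)\le-(s-a)/2$ for even $j$. Also $b-a\to0$ as $j\to\infty$.

Take $A=\{(v,r)\in R^m\times R:r\ge p(v_1)\}$, $B=\{0\}$, $f=r$ and $F=-v$. This system is metrically regular because $p$ is Lipschitz. If $y_1\in K$, both vectors $(\pm u_1,-1/2)$ are tangent to $A$ at the minimum $(y,p(y_1))$. Adding the two inequalities (3) gives $-1\ge0$, so $y\in\mathcal E$. Finally, $K$ can be taken residual and of dimension one. □

**Theorem 4.** *Suppose $A$ and $B$ are geometrically derivable. Then $\mathcal E$ is covered by countably many compact sets of upper box dimension at most $\alpha_m$. In particular $\dim\mathcal E\le\alpha_m$. If $m=1$, then $\mathcal E$ is countable.*

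*Proof.* Let $y\in\mathcal E$ and take $p$ from Lemma 2. The half-spaces $\{y^*:\langle y^*,v\rangle\le p^+(y;v)\}$, $v\ne0$, have no common point, and those with $v=\pm u_1,\dots,\pm u_m$ have a bounded intersection. By compactness and Helly's theorem, some $m+1$ of them have no common point. Farkas' lemma and homogeneity give $v_0,\dots,v_m$ with

$$\sum_i v_i=0,\qquad\sum_i p^+(y;v_i)<0.$$

By continuity we may assume that $v_1,\dots,v_m$ are rational and linearly independent. Choose rationals $c_i>p^+(y;v_i)$ with negative sum. Scaling the $v_i$ and $c_i$, we may assume $\sum c_i=-(m+1)$. There is then a linear function $\zeta$ with $\zeta(v_i)=c_i+1$ for all $i$. For $q=p-\zeta$ and some rational $\tau>0$ we have

$$q(y+tv_i)\le q(y)-t\qquad(0\le t\le\tau,\ 0\le i\le m).\tag{4}$$

There are only countably many choices of $q$, $v_i$ and $\tau$, and for each of them (4) defines a closed set of points $y$. After a linear change of variables, $v_i=u_i$. It thus suffices to estimate a compact set $P$ of diameter at most $\tau/2$ on which (4) holds with $v_i=u_i$.

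Let $l$ be a Lipschitz constant of $q$. For $0<\varepsilon\le\tau/4$ put $E_\varepsilon=\{z\in Z^m:d(\varepsilon z,P)\le\varepsilon\}$. If $z$ and $z+tu_i$ lie in $E_\varepsilon$ and $t>0$, then $\varepsilon t\le\tau$. Applying (4) at a point of $P$ nearest to $\varepsilon z$, we get

$$q(\varepsilon(z+tu_i))\le q(\varepsilon z)+2l\varepsilon-t\varepsilon .$$

Fix an integer $M\ge2l+1$. Within one residue class modulo $MZ^m$ we have $t\ge M$, so $\lfloor q(\varepsilon z)/\varepsilon\rfloor$ is a descending labeling of each class of $E_\varepsilon$. The coordinates and the labels range over intervals of length $O(1/\varepsilon)$. Hence

$$\#E_\varepsilon\le M^m a_m(\lceil \text{const}/\varepsilon\rceil),$$

which bounds the upper box dimension of $P$ by $\alpha_m$. For $m=1$ the right side is bounded, so $P$ is finite. □

The bound cannot be improved.

**Theorem 5.** *Let $m\ge2$ and $k\ge1$. There is a problem (1) with $\dim\mathcal E=\alpha_m$ in which $X$ is finite dimensional, $f$ and $F$ are $C^k$, $A$ is a locally finite union of convex polyhedra, $B=\{0\}$, and the system is metrically regular at all feasible points.*

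*Proof.* Let $\lambda\colon E\to[n]$ be a descending labeling with $E\subset[n]^m$ and $\#E=a_m(n)$. For $z_0,z_1,\ldots\in E$ put

$$y=\sum_{j\ge0}(8n)^{-j}z_j,\qquad p(y)=\sum_{j\ge0}(8n)^{-j}\lambda(z_j).$$

In each coordinate, and in $p$, the terms with $j\ge1$ add up to a number in $[0,1/4]$. So $y$ determines the $z_j$, and these points form a strongly separated self-similar set $P$ with $\dim P=\log a_m(n)/\log 8n$. Define

$$h(v)=\min_{0\le i\le m}\ \min_{t\ge0}\Big(9n|v-tu_i|-\frac t{2n}\Big).$$

This function is positively homogeneous and $9n$-Lipschitz, with $h(0)=0$ and $h(u_i)\le-1/(2n)$. Its epigraph is a union of $m+1$ convex polyhedral cones. We claim that

$$p(y')\le p(y)+h(y'-y)\qquad(y,y'\in P).\tag{5}$$

By self-similarity and homogeneity we may assume $z_0\ne z_0'$. Fix $i$ and $t\ge0$, and let $s=|y'-y-tu_i|$. Then $t\le n+s$, so $9ns-t/(2n)\ge8ns-1/2$. If $z_0'-z_0$ is a positive multiple of $u_i$, then $p(y')-p(y)\le-3/4$. Otherwise $z'_0-z_0$ has distance at least $1/2$ from the ray $R_+u_i$. Then $s\ge1/4$ and $8ns-1/2\ge n\ge p(y')-p(y)$. This proves (5). In particular $p$ is Lipschitz on $P$.

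Next we parametrize $P$. Let $d=2m(k+1)$ and let $C_0$ be the product of $d$ middle-third Cantor sets. Read the $d$ ternary digits of level $j$, each of which is $0$ or $2$, as the next $2(k+1)$ binary digits of each of $m$ coordinates. After scaling, this maps $C_0$ onto $[0,n]^m\supset P$. Call the map $\phi$. If $c,c'$ first differ at level $j$, then $|c-c'|\ge3^{-j}$ and $|\phi(c)-\phi(c')|\le n4^{-(k+1)(j-1)}$.

Thus Theorem 1 applies on $C=\phi^{-1}(P)$ to $p\circ\phi$ and to the coordinates of $\phi$. We denote the extension of $\phi|_C$ again by $\phi$. Adding a large multiple of $\delta$ to the extension of $p\circ\phi$, we obtain a $C^k$ function $\psi$ such that $\psi=p\circ\phi$ on $C$ and

$$\psi(x)\ge p(\phi(c))+9n|\phi(x)-\phi(c)|\quad\text{if $c\in C$ is nearest to $x$.}\tag{6}$$

With variables $(x,v,r)$, set

$$A=R^d\times\operatorname{epi}h,\qquad f=\psi(x)+r,\qquad F=-\phi(x)-v,\qquad B=\{0\}.$$

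For $(x,v,r)\in A$ and any $y$, the point $(x,\,y-\phi(x),\,r+9n|y-\phi(x)-v|)$ is in $\mathcal D(y)$. So the system is metrically regular.

Let $y=\phi(\bar c)$ with $\bar c\in C$. For $(x,v,r)\in\mathcal D(y)$ and $c\in C$ nearest to $x$, (6) and (5) give

$$f(x,v,r)\ge\psi(x)+h(y-\phi(x))\ge p(\phi(c))+h(y-\phi(c))\ge p(y)=f(\bar c,0,0).$$

Hence $(\bar c,0,0)$ is a minimum. The vectors $(0,u_i,-1/(2n))$, $0\le i\le m$, are tangent to $A$ there. The sum of the corresponding inequalities (3) is $-(m+1)/(2n)\ge0$, which is false. Therefore $P\subset\mathcal E$.

Finally take $n_j\to\infty$ realizing the upper limit $\alpha_m$, with data $A_j,f_j,F_j$ as above. These are defined on the same space. Add one real variable, put $A=\bigcup_j\{j\}\times A_j$, and join the $f_j$ and the $F_j$ by disjointly supported smooth cutoffs in the new variable. The exceptional set of this problem contains every $P_j$, so its dimension is at least $\alpha_m$. Theorem 4 gives equality. □

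## 4 The size of sets with descending labelings

It remains to estimate $\alpha_m$.

**Theorem 6.** *There is an absolute constant $c>0$ such that for all $m\ge2$*

$$m-\frac1m\le\alpha_m\le m-\frac c{m\log m}.$$

We prepare the upper bound with three lemmas. We write $H$ for Shannon entropy [5], $\mathbf P$ for probability, $\mathbf E$ for expectation, and $d_H^2(\mu,\nu)=\int(\sqrt{d\mu}-\sqrt{d\nu})^2$ for the squared Hellinger distance. Recall that $d_H^2$ is convex, is at most the relative entropy, and does not increase when the same Markov kernel is applied to both measures. The total variation distance is at most $d_H$, and

$$\mu(G)\le2\nu(G)+2d_H^2(\mu,\nu)\quad\text{for every event }G.\tag{7}$$

A *cube* of side $n$ is a translate of $[n]^m$ in $Z^m$. For a random point $z$ of a cube $Q$, let $\ell_i=z+Ru_i$ and

$$\Psi(z,Q)=10\Big[H(z)-\sum_{i=1}^mH(z\mid\ell_i)\Big]+\sum_{i=0}^m\Big[\mathbf E\log\#(\ell_i\cap Q)-H(z\mid\ell_i)\Big].$$

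If a finitely valued random variable $\Gamma$ determines a cube $Q'$ containing $z$, then $\Psi(z,Q'\mid\Gamma)$ denotes the mean of $\Psi$ over the conditional laws of $z$ given $\Gamma$.

Divide $Q$ into $r^m$ congruent subcubes and let $Q'$ be the one containing $z$. Let $\Delta_i$ be the mean relative entropy of the law of $Q'$ given $\ell_i$, with respect to the distribution $\#(\ell_i\cap\,\cdot\,)/\#(\ell_i\cap Q)$.

**Lemma 7.** *We have $\Psi(z,Q)\ge\Psi(z,Q'\mid Q')+\sum_{i=0}^m\Delta_i$. The relative entropy of $Q'$ with respect to the uniform distribution is at most $\sum_{i=1}^m\Delta_i$.*

*Proof.* Write $Q'=Q'_1\times\dots\times Q'_m$. For $i\ge1$ the line $\ell_i$ determines all factors except $Q_i'$. As in Han's inequality,

$$\sum_{i=1}^m H(Q'\mid\ell_i)\le\sum_{i=1}^m H(Q_i'\mid Q'_1,\dots,Q'_{i-1})=H(Q').$$

By the chain rule, the first bracket in $\Psi$ therefore does not increase on passing to $Q'$, and the $i$th bracket of the second sum decreases by exactly $\Delta_i$. The last assertion follows from the same inequality, since $\Delta_i=\log r-H(Q'\mid\ell_i)$ for $i\ge1$. □

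Let $\eta>0$ be a small absolute constant, to be fixed later, and put

$$L=\lceil m^2/\eta\rceil,\qquad r=L^3.$$

In the next two lemmas $o(1)$ is a quantity bounded by a function of $\eta$ alone which tends to $0$ with $\eta$. Constants in $O(\cdot)$ are absolute. The sign $\approx$ means that the laws of two random elements have total variation distance $o(1)$.

Let $Q$ have side divisible by $r$, and let $z$ take values in a subset of $Q$ with a descending labeling $\lambda$. We rescale the lattice so that $Q$ fills $[0,L)^m$. The $r^m$ subcubes then have side $L^{-2}$. We also use the coarser grid of side $1/L$ in $R^m$. Its cubes are called *cells*, and $\hat x$ is the center of the cell containing $x$.

Let $\omega(t)=2\sin^2\pi t$ on $[0,1]$ and $\omega=0$ elsewhere. Then $\omega$ is a probability density, $\omega\le2$, and $\sqrt\omega$ is Lipschitz. Take $v_0,\dots,v_m$ with density $\omega$, independent of each other and of $z$, and put

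$$g=\sum_{i=0}^mv_iu_i,\qquad W=\widehat{\hat z+g}.$$

Since $\sum u_i=0$ and $\omega$ is symmetric about $1/2$, the vectors $g$ and $-g$ have the same law.

**Lemma 8.** *Suppose $\sum_{i=0}^m\Delta_i<\eta$. There are random points $z^+$ and $z^-$, conditionally independent given $z$ and each distributed as $z$, such that*

(i) *$\lambda(z^+)\le\lambda(z)\le\lambda(z^-)$ with probability $1-o(1)$;*

(ii) *$(z,\widehat{z^\pm})\approx(z,W)$;*

(iii) *$(z^\pm,\hat z)\approx(z,W)$.*

*Proof.* We first define a move in the direction $u_i$. Condition on $\ell_i=\ell$ and order the points of $\ell\cap Q$ in that direction. Let $\Lambda$ be their number times the lattice spacing. Divide $[0,\Lambda)$ into consecutive intervals $J(a)$, $a\in\ell\cap Q$, of lengths $\Lambda\,\mathbf P(z=a\mid\ell)$. Choose $U$ uniformly in $J(z)$ and an independent $v$ with density $\omega$. Move to the point $z'$ for which $U+v\in J(z')$ modulo $\Lambda$.

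Since $U$ is uniform on $[0,\Lambda)$, the move preserves the law of $z$. Its time reversal is the same move with $-v$ in place of $v$.

We say the move *wraps* if $U+v\ge\Lambda$. Given $\ell$, this has probability at most $1/\Lambda$. For $i\ge1$ we have $\Lambda=L$. By Lemma 7, $Q'$ is uniform up to $o(1)$ in total variation. As $m/\sqrt L\le\sqrt\eta$, the point $z$ has distance at least $\sqrt L$ from the boundary of $[0,L)^m$ with probability $1-o(1)$, and then $\Lambda\ge\sqrt L$ for $i=0$. So the $m+1$ probabilities of wrapping have sum $o(1)$.

Next we estimate the length of a move. Represent the points of $\ell\cap Q$, in order, by consecutive intervals of equal length filling $[0,\Lambda)$. The points in one subcube then fill an interval $I$ of length at most $L^{-2}$. Let $\rho$ be constant on each $I$, with $\int_I\rho$ equal to $\Lambda$ times the conditional probability of that subcube. Extend $\rho$ periodically and put $\Phi(x)=\int_0^x\rho$. By the definition of $\Delta_i$,

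$$\mathbf E\,\frac1\Lambda\int_0^\Lambda(\sqrt\rho-1)^2\le\Delta_i.\tag{8}$$

The numbers $x=\Phi^{-1}(U)$ and $\xi=\Phi^{-1}(U+v)-x$ are defined almost surely. The point $x$ has density $\rho/\Lambda$ and lies in the interval $I$ belonging to the subcube of $z$. If the move does not wrap, $x+\xi$ lies in the interval belonging to the subcube of $z'$. In that case

$$z'=z+tu_i,\qquad t\ge0,\qquad|t-\xi|\le2L^{-2}.\tag{9}$$

Given $\ell$ and $x$, the density of $\xi$ is $\omega_x(t)=\rho(x+t)\,\omega(\Phi(x+t)-\Phi(x))$. Put $e(x)=\int_x^{x+2}(\sqrt\rho-1)^2$. If $e(x)\le1/16$, the Cauchy–Schwarz inequality gives

$$|\Phi(x+t)-\Phi(x)-t|\le2\sqrt{2e(x)}+e(x)\le4\sqrt{e(x)}\le1\qquad(0\le t\le2).$$

Then $\omega_x$ vanishes outside $[0,2]$, and on this interval

$$|\sqrt{\omega_x(t)}-\sqrt{\omega(t)}|\le\sqrt2\,|\sqrt{\rho(x+t)}-1|+O(\sqrt{e(x)}).$$

Since always $d_H^2\le2$, we have $d_H^2(\omega_x,\omega)=O(\min\{e(x),1\})$ for every $x$. From $\rho\le2+2(\sqrt\rho-1)^2$ we obtain $\int_0^\Lambda\rho\min\{e,1\}\le6\int_0^\Lambda(\sqrt\rho-1)^2$. By (8),

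$$\mathbf E\,d_H^2(\omega_x,\omega)=O(\Delta_i).\tag{10}$$

Now start from $z$ and make the moves in the directions $u_0,\dots,u_m$ in turn, with fresh randomness each time. Let $z^+$ be the endpoint and $\xi_0,\dots,\xi_m$ the values of $\xi$. Every intermediate point has the law of $z$, so (10) applies to each move. Let $h_i$ be the squared Hellinger distance between $\omega$ and the law of $\xi_i$ given $z,\xi_0,\dots,\xi_{i-1}$. By convexity, $\sum\mathbf Eh_i=O(\eta)$.

We use a standard stopping argument; cf. [10]. From the first index $i$ with $h_0+\dots+h_i>\sqrt\eta$ onward, replace the conditional laws by $\omega$. By Markov's inequality this changes the joint law by $O(\sqrt\eta)$ in total variation. For the modified law $\mu$, the conditional squared distances have sum at most $\sqrt\eta$ along every path. Let $\nu$ be the law of $(z,v_0,\dots,v_m)$. Integrating out the variables from the last to the first, and using $(1-s/2)(1-t/2)\ge1-(s+t)/2$, we get $\int\sqrt{d\mu\,d\nu}\ge1-\sqrt\eta/2$. Hence

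$$(z,\xi_0,\dots,\xi_m)\approx(z,v_0,\dots,v_m).\tag{11}$$

If no move wraps, (9) gives $\lambda(z^+)\le\lambda(z)$ and $|z^+-z-\sum\xi_iu_i|\le4L^{-2}$. Given $z$ and $v_0$, the coordinates of $z+g$ are independent, and their densities are translates of $\omega$. Thus $z+g$ is within $4L^{-2}$ of the boundary of its cell with probability $O(m/L)$. For the same reason, the conditional laws of $z+g$ and $\hat z+g$ differ by $O(m/L)$ in total variation. With (11) this proves $(z,\widehat{z^+})\approx(z,W)$.

Define $z^-$ by making the reversed moves in the opposite order, independently of $z^+$ given $z$. The same argument applies, with $-g$ in place of $g$. This proves (i) and (ii). By time reversal, $(z^-,z)$ has the law of $(z,z^+)$. Therefore (iii) follows from (ii). □

The next lemma finds a level of the labeling which divides many cells but few of the segments inside them.

**Lemma 9.** *If $\eta$ is a sufficiently small absolute constant, there is a finitely valued random variable $\Gamma$ which determines $Q'$ and satisfies*

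$$\Psi(z,Q)\ge\Psi(z,Q'\mid\Gamma)+\eta.$$

*Proof.* If $\sum\Delta_i\ge\eta$, take $\Gamma=Q'$ and use Lemma 7. Otherwise Lemma 8 applies. After a small perturbation we may assume that $\lambda$ is injective.

Put $\gamma(W)=\max_a\mathbf P(z=a\mid W)$. We can choose a threshold $\theta(W)$ so that the indicator $\sigma$ of the event $\lambda(z)>\theta(W)$ takes each of its two values with conditional probability at least $(1-\gamma(W))/2$ given $W$. Here and below, functions of cell centers are extended arbitrarily to all cell centers.

The number $\mathbf E\gamma(W)$ is the best probability of guessing $z$ from $W$. By (iii) and (ii), it exceeds the best probability of guessing $W$ from $\hat z$ by at most $o(1)$. The latter is at most $2/L$. Therefore

$$\mathbf P(\sigma\ne\chi_0(W))\ge\tfrac12-o(1)\quad\text{for every function }\chi_0.\tag{12}$$

Let $\chi(\hat z,W)$ be a most probable value of $\sigma$ given $(\hat z,W)$, and let $\varepsilon=\mathbf P(\sigma\ne\chi(\hat z,W))$. We show that $\varepsilon$ is not small. Let $\sigma^\pm$ be the indicator of $\lambda(z^\pm)>\theta(\hat z)$ and put $\chi^\pm=\chi(\widehat{z^\pm},\hat z)$. By (iii), $\mathbf P(\sigma^\pm\ne\chi^\pm)\le\varepsilon+o(1)$. By (i), $\sigma^+\le\sigma^-$ with probability $1-o(1)$. Hence

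$$\mathbf P(\chi^+=1,\ \chi^-=0)\le2\varepsilon+o(1).$$

By (ii) and conditional independence, $(\hat z,\widehat{z^+},\widehat{z^-})\approx(\hat z,W,W')$, where $W$ and $W'$ are independent and identically distributed given $\hat z$. So the function $\beta(\hat z)=\mathbf P(\chi(W,\hat z)=1\mid\hat z)$ satisfies $\mathbf E\,\beta(1-\beta)\le2\varepsilon+o(1)$.

Let $\chi_0$ be the indicator of $\beta>1/2$. Since $\min\{\beta,1-\beta\}\le2\beta(1-\beta)$, we have $\mathbf P(\chi^+\ne\chi_0(\hat z))\le4\varepsilon+o(1)$, and hence $\mathbf P(\sigma^+\ne\chi_0(\hat z))\le5\varepsilon+o(1)$. By (iii) and (12), $\varepsilon\ge1/10-o(1)$. The entropy of a distribution $(t,1-t)$ is at least $2\min\{t,1-t\}\log2$, so

$$H(\sigma\mid\hat z,W)\ge\tfrac15\log2-o(1).\tag{13}$$

Now fix $i\ge1$. Given $\ell_i$ and $W$, the value of $\sigma$ is a monotone function of the position of $z$ on $\ell_i$. It is therefore constant on each cell along $\ell_i$, with the possible exception of one. Let $c(\ell_i,W)$ be the center of that cell. Then

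$$H(\sigma\mid\hat z,W,\ell_i)\le\mathbf P(\hat z=c(\ell_i,W)).$$

Let $\nu$ be the law which $(\ell_i,\hat z,W)$ would have if, given $\ell_i$, the cell were uniform among the $L^2$ cells along $\ell_i\cap Q$. Its squared Hellinger distance from the true law is at most $\Delta_i$. Under $\nu$, fix $\ell_i$ and all $v_j$ with $j\ne i$. Then $W$ has at most $2L^2$ possible values, and each value of $(\hat z,W)$ has probability at most $2L^{-3}$. Thus $\nu(\hat z=c(\ell_i,W))\le4/L$, and (7) gives

$$\sum_{i=1}^mH(\sigma\mid\hat z,W,\ell_i)\le\frac{8m}L+2\eta=o(1).\tag{14}$$

Let $\widehat Q$ be the cube of lattice points in the cell of $z$. Since $W$ is independent of $z$ given $\hat z$, Lemma 7 gives $\Psi(z,Q)\ge\Psi(z,\widehat Q\mid\hat z,W)$. By the chain rule, conditioning also on $\sigma$ lowers the right side by

$$10H(\sigma\mid\hat z,W)-11\sum_{i=1}^mH(\sigma\mid\hat z,W,\ell_i)-H(\sigma\mid\hat z,W,\ell_0).$$

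The last entropy is at most $\log2$. By (13) and (14) the whole expression is at least $\log2-o(1)$, which exceeds $\eta$ when $\eta$ is small. By Lemma 7 again, passing from $\widehat Q$ to $Q'$ does not increase $\Psi$. So $\Gamma=(Q',W,\sigma)$ has the required property. □

*Proof of Theorem 6.* Let $n=r^k$, let $E\subset[n]^m$ be a nonempty set with a descending labeling, and write $\#E=n^m/K$. Take $z$ uniform on $E$. Lemma 9 holds for every law on $E$, and $\Psi=0$ on cubes of side one. By induction on $k$, $\Psi(z,[n]^m)\ge k\eta$.

On the other hand, at most $mn^{m-1}$ lines of each direction $u_i$ meet $[n]^m$. So $H(z\mid\ell_i)\ge\log n-\log(mK)$, and

$$\eta\,\frac{\log n}{\log r}\le\Psi(z,[n]^m)\le(11m+1)\log(mK).$$

Since $\log r=O(\log m)$ and $a_m$ is nondecreasing, the upper bound follows.

For the lower bound, let $s$ be a large integer. Taking powers of $m+1$ fixed primes, choose pairwise coprime $s_0,\dots,s_m$ between $s$ and $C_ms$, where $C_m$ depends only on $m$. For $x\in[s^{m-1}]^{m+1}$ put $z(x)=\sum_{j=0}^m s_jx_ju_j$.

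Suppose $z(x')-z(x)=tu_i$. Up to a factor, the only linear relation among the $u_j$ is $\sum u_j=0$. So the $m$ numbers $s_j(x'_j-x_j)$, $j\ne i$, are equal. Each of these differences $x_j'-x_j$ is then divisible by a product of $m-1$ of the $s_l$, which is at least $s^{m-1}$. Hence $x_j'=x_j$ for $j\ne i$, and $t=s_i(x_i'-x_i)$.

It follows that $z(\cdot)$ is injective and that $-\sum_jx_j$ is a descending labeling of its image. After translations, the points and the labels fit into $[n]^m$ and $[n]$, with $n$ at most a constant multiple of $s^m$. The image has $s^{m^2-1}$ points, so $\alpha_m\ge(m^2-1)/m$. □

Theorems 4 and 6 give the following multiplier rule.

**Corollary 10.** *Let $m\ge2$ and suppose $A$ and $B$ are geometrically derivable. For all $y$ outside a set of the first category and of Hausdorff dimension at most $m-c/(m\log m)$, every local minimum of (1) at which the system is metrically subregular has a regular multiplier.*

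## 5 Normal vectors to perturbed feasible sets

In this section $X$ is Euclidean and $F$ is continuously differentiable. For $x\in\mathcal D(y)$ put

$$M_y(x)=\widehat N_A(x)+\nabla F(x)^*\widehat N_B(F(x)+y).$$

This cone is always contained in $\widehat N_{\mathcal D(y)}(x)$; see [13, Theorem 6.14]. Equality is proved in [16, Theorem 9] under a constraint qualification and the condition on convex hulls. We show that, for nearly all $y$, the cones $M_y$ determine the general normal cone $N_{\mathcal D(y)}(\bar x)=\limsup_{x\to\bar x,\,x\in\mathcal D(y)}\widehat N_{\mathcal D(y)}(x)$ without that condition.

**Theorem 11.** *Suppose $A$ and $B$ are geometrically derivable. There is a set $\mathcal E_0\subset R^m$ of the first category, with $\dim\mathcal E_0\le\alpha_m$ and countable if $m=1$, such that*

$$N_{\mathcal D(y)}(\bar x)=\limsup_{x\to\bar x,\ x\in\mathcal D(y)}M_y(x)$$

*for all $y\notin\mathcal E_0$ and all $\bar x\in\mathcal D(y)$ at which the system is metrically subregular.*

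*Proof.* Let $\mathcal E_0$ be the union of the exceptional sets of the objectives $\frac12\|x-q\|^2$, where $q$ runs through a countable dense subset of $X$. It has the stated size by Theorems 4 and 6.

Only the inclusion $\subset$ needs proof. Every vector in $N_{\mathcal D(y)}(\bar x)$ is a limit of proximal normals at points tending to $\bar x$; see [13, Exercise 6.18]. The system is metrically subregular at all points of $\mathcal D(y)$ near $\bar x$. Let $v$ be a proximal normal at such a point $x$. For small $t>0$, $x$ is the unique point of $\mathcal D(y)$ nearest to $x+tv$.

Take $q_j\to x+tv$ in the dense set, and let $x_j\in\mathcal D(y)$ be nearest to $q_j$. Then $x_j\to x$. Since $y\notin\mathcal E_0$, (2) gives $(q_j-x_j)/t\in M_y(x_j)$ for large $j$, and these vectors tend to $v$. A diagonal choice completes the proof. □

The pointwise equality $\widehat N_{\mathcal D(y)}=M_y$ need not hold for generic $y$. For example, take the map $\phi$ of $C_0$ onto $[0,1]^m$ from the proof of Theorem 5 and extend it by Theorem 1. Then $\phi$ is $C^k$ and $\nabla\phi=0$ on $C_0$. Let

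$$A=\{(x,v,r):r\ge-|v|\},\qquad F(x,v,r)=-\phi(x)-v,\qquad B=\{0\}.$$

The set $A$ is a finite union of half-spaces, and the system is metrically regular. Each $y\in[0,1]^m$ equals $\phi(c)$ for some $c\in C_0$. At $(c,0,0)$ the tangent cone to $\mathcal D(y)$ is $\{v=0,\ r\ge0\}$, whereas $\widehat N_A(c,0,0)=\{0\}$. Hence

$$(0,0,-1)\in\widehat N_{\mathcal D(y)}(c,0,0)\setminus M_y(c,0,0).$$

So every $y$ in the cube has a feasible point at which no sufficient condition for the pointwise equality can hold. Nevertheless, for each fixed $C^1$ objective, (2) holds at all local minima for all $y$ outside a set of dimension at most $\alpha_m<m$.
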